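# Logistic Regression as a Gaussian Experiment: Total-Variation Reductions in Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary labels and pairwise preferences are commonly modeled by logistic regression and analyzed by analogy with the Gaussian linear model. We ask when data from either model can be converted into data from the other without knowing the parameter. Classical conversions of this kind need special designs and a dimension $d$ below the square root of the sample size $n$. We give polynomial-time conversions in both directions for every fixed design with bounded logits and maximal leverage $o(1/\log^2 n)$. For balanced designs this means $d=o(n/\log^2 n)$. The conversions have total-variation error at most $1/n$ and lose a vanishing fraction of the Fisher information. In particular, there is an efficient estimator whose entire $d$-dimensional error is Gaussian up to this error, and labels on one design can be converted into labels on any such design with slightly less information. The leverage condition is optimal up to one logarithmic factor.

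## 1 Introduction

Clicks, test answers and human comparisons give one bit per observation. Much of the theory that one would like to apply to them, including simultaneous inference, selective inference and signal detection, is sharpest for real-valued observations with Gaussian noise. Each such result currently has to be proved again for binary data.

Le Cam's comparison of experiments offers a way to transfer all of them at once (Le Cam, 1964). Suppose a randomized map that does not know the parameter turns data from one model into data within total variation $\delta$ of a second model. Then every guarantee for the second model holds for the first, with failure probability increased by $\delta$.

In fixed-design logistic regression, label $y_i$ has log-odds $x_i^\top\theta^\star$. The natural Gaussian counterpart is one draw from $\mathcal N(\theta^\star,H^{-1})$, where $H$ is the Fisher information. The design is summarized by its maximal leverage $h$, which is of order $d/n$ when the design is balanced (see Section 2).

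Existing Gaussian approximations of whole discrete experiments stop near $d=\sqrt n$ and rely on product or one-dimensional structure (Grama and Nussbaum, 1998; Carter, 2002). For general designs, maximum likelihood meets the same barrier even for a single contrast, because its bias can exceed its standard deviation (Portnoy, 1988; Lin et al., 2024). Bias correction does not settle the question. Every contrast of a random vector can be nearly normal while the vector is at total variation nearly one from every Gaussian.

We show that giving up an $\varepsilon$ fraction of the information removes this barrier. If $h\log^2 n$ is small in terms of $\varepsilon$, then:

- the labels can be converted into a Gaussian observation with precision at least $(1-\varepsilon)H$ (Theorem 4.1);
- a Gaussian observation with precision at least $(1+\varepsilon)H$ can be converted into the labels (Theorem 4.2).

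When $h$ is of order $1/\log n$, the first conversion can be impossible even with a polynomial loss (Theorem 4.6).

Our algorithm, Cross-Flow Exchange (CFE), repeatedly resamples a Gaussian vector and a block of labels given their joint sufficient statistic. This step does not use $\theta^\star$, and it preserves the correct joint law exactly. We arrange the steps in a rectangular array, with Gaussian vectors moving along rows and label blocks moving down columns. One side of the array has to be initialized incorrectly. We choose its dimensions so that the resulting error leaves through the outputs that we discard.

### 1.1 Related Work

The closest conclusions are those of Grama and Nussbaum (1998) and Carter (2002). The former prove that generalized linear regression on a one-dimensional grid is asymptotically equivalent to a Gaussian model when the regression function has smoothness above $1/2$. The latter bounds the Le Cam distance between multinomial and Gaussian experiments with $d$ comparably likely cells by $O(d\log d/\sqrt n)$. These results allow no loss of information, which is a stronger requirement than ours. Lossless equivalence is known to fail at smoothness $1/2$ in related models (Brown and Zhang, 1998). We know of no earlier reduction for general logistic designs in nearly linear dimension, even with a constant-factor loss.

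**Table 1.** Gaussian-type guarantees in growing dimension.

| | Design | Condition | Scope |
|---|---|---|---|
| Carter (2002) | multinomial | $d\log d\ll\sqrt n$ | whole experiment, no loss |
| Jun et al. (2021) | arbitrary | $h\lesssim 1/d$ | tail bound for one contrast |
| Lin et al. (2024) | i.i.d. | $d^{3/2}\ll n$ | one functional |
| **This work** | arbitrary | $h\log^2 n\to0$ | whole experiment, vanishing loss |

#### 1.1.1 Logistic Regression in Growing Dimension

Jun et al. (2021) bound contrasts of the maximum likelihood estimator at the Fisher scale when the Fisher leverage is at most about $1/d$. They do not need bounded logits, and they leave the optimal condition open. Lin et al. (2024) reach $n\gg d^{3/2}$ with the jackknife. Sur and Candès (2019) treat proportional dimension with Gaussian covariates. For pairwise comparisons on general graphs, entrywise guarantees are given by Chen (2023), Han et al. (2026) and Yang and Ma (2026).

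#### 1.1.2 Reductions Between Models

Gaussian linear experiments with known noise variance are ordered by their information matrices (Hansen and Torgersen, 1974). Corollary 4.5 is a logistic counterpart. The efficient reductions of Brennan et al. (2018) and Lou et al. (2024) change the noise distribution one entry at a time. That approach is unavailable here, since the law of anything computed from one bit is affine in its success probability.

#### 1.1.3 Resampling and Exchange Dynamics

Resampling given a sufficient statistic is classical (see Diaconis and Sturmfels, 1998). The Urnings rating system uses comparison outcomes to drive a chain with a known invariant law (Bolsinova et al., 2022). Repeated weak interaction with a reservoir appears in quantum homogenization (Ziman et al., 2002). The invariance of our array is a Burke-type property, as in stationary last-passage percolation (Balázs et al., 2006). The main external result we use is the Poincaré inequality of Eldan et al. (2022).

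## 2 Preliminaries and Problem Formulation

This section defines the two models, lists the known facts we use, and introduces the basic step of the algorithm.

### 2.1 The Logistic and Gaussian Experiments

Let $x_1,\dots,x_n\in\mathbb R^d$ be fixed, and let $\mu(s)=1/(1+e^{-s})$. The labels $y_i\in\{0,1\}$ are independent with means $\mu(\eta_i)$, where $\eta_i=x_i^\top\theta^\star$. Define
$$V=\sum_i x_ix_i^\top,\qquad H(\theta)=\sum_i\dot\mu(x_i^\top\theta)x_ix_i^\top,\qquad h=\max_i x_i^\top V^{-1}x_i ,$$
and write $H=H(\theta^\star)$. The leverages sum to $d$, so $h\ge d/n$.

A *Gaussian observation with precision* $\Lambda$ is a draw from $\mathcal N(\theta^\star,\Lambda^{-1})$. Two random objects are *within* $\delta$ if their laws are at total variation distance at most $\delta$. The letter $G$, with any decoration, denotes an independent $\mathcal N(0,I_d)$ vector.

### 2.2 Preliminaries and Assumptions

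**Assumption 2.1.** The matrix $V$ is invertible, and $\max_i|\eta_i|\le B$ for a known $B\ge1$.

We use four known facts.

**(F1)** We have $\dot\mu\le1/4$, $|\ddot\mu|\le 1/4$ and $\dot\mu(s)\le e^{|s-s'|}\dot\mu(s')$.

**(F2)** A Gaussian observation with precision $\Lambda$ can be converted exactly into independent ones with precisions $\Lambda_1,\dots,\Lambda_J$ whenever $\sum_j\Lambda_j\preceq\Lambda$. One adds noise to reach precision $\sum_j\Lambda_j$, and then samples the $J$ observations given their sufficient statistic.

**(F3)** (Eldan et al., 2022.) Let $\nu(s)\propto\exp(\frac12 s^\top Ms+b^\top s)$ on $\{\pm1\}^m$, with $0\preceq M\prec I$. Then every function $F$ satisfies
$$(1-\|M\|)\operatorname{Var}_\nu F\le\sum_i\mathbb E\operatorname{Var}(F\mid s_{-i}).$$

**(F4)** (Tropp, 2012.) Consider independent positive semidefinite $d\times d$ matrices of norm at most $R$ whose sum has mean $\pi I$. For $r\in(0,1)$, all eigenvalues of the sum lie in $[(1-r)\pi,(1+r)\pi]$ except with probability $2d\exp(-r^2\pi/(3R))$.

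### 2.3 The Exchange Step

Take finitely many vectors $z_i\in\mathbb R^d$ with $\sum_iz_iz_i^\top\preceq gI$, where $g\le1$. For a binary vector $y$ and $S\in\mathbb R^d$, put
$$T(y)=\sum_iy_iz_i,\qquad \nu_S(y)\propto\exp\!\big(-\tfrac12\|S-T(y)\|^2\big).$$
Suppose that $A\sim\mathcal N(u,I)$ and $y_i\sim\mathrm{Bernoulli}(\mu(z_i^\top u))$ are independent. Their joint density is proportional to $\exp\big(u^\top(A+T(y))-\|A\|^2/2\big)$. Therefore
$$\text{given } A+T(y)=S,\text{ the law of } y \text{ is } \nu_S,\text{ for every } u. \tag{1}$$

Let $Q=(z_i^\top z_j)_{ij}$, so that $0\preceq Q\preceq gI$. In the spins $2y-1$, the measure $\nu_S$ has the form in (F3) with $M=(gI-Q)/4$. Writing $\partial_iF=F|_{y_i=1}-F|_{y_i=0}$, we obtain
$$\operatorname{Var}_{\nu_S}F\le\tfrac13\,\mathbb E_{\nu_S}\sum_i(\partial_iF)^2. \tag{2}$$
Define
$$t(S)=\mathbb E_{\nu_S}T,\qquad m(S)=S-t(S),\qquad D(v)=\sum_i\dot\mu(z_i^\top v)z_iz_i^\top .$$
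The Jacobian of $t$ is $\Gamma(S)=\operatorname{Cov}_{\nu_S}(T)$, and (2) gives $0\preceq\Gamma\preceq (g/3)I$.

Incorrect inputs could push the logits into a region where the labels carry little information. To prevent this, fix a nonempty closed convex set $\mathcal B$ with Euclidean projection $\Pi$. Let $\tilde S$ solve
$$\tilde S=t(\tilde S)+\Pi\big(S-t(\tilde S)\big). \tag{3}$$
Since $\mathrm{id}-\Pi$ is nonexpansive, the right side is a $1/3$-contraction in $\tilde S$. So the solution exists and is unique. If $m(S)\in\mathcal B$, then $\tilde S=S$.

The **exchange step** on input $S$ computes $\tilde S$, draws $y\sim\nu_{\tilde S}$, and returns $(A,y)$ with $A=\tilde S-T(y)$.

## 3 Algorithm Description

Fix $\varepsilon,\delta\in(0,1/2]$. For a small constant $c_1$ depending only on $B$, set
$$r=c_1\varepsilon^2,\qquad K=\lceil r^{-2}\log(n/\delta)\rceil,\qquad N=rK,\qquad \sigma^2=r/K,\qquad\lambda=\sqrt{1-\sigma^2}.$$
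The array passes each of $J$ vectors through $K$ folds of labels. A little noise is added before each exchange, to smooth out the discreteness of the labels.

> **Algorithm 1: Array**
>
> **Input:** a precision $\Lambda$, a center $\theta_c$, a radius $\rho$, disjoint folds $\mathcal I_1,\dots,\mathcal I_K$, vectors $\vartheta_1,\dots,\vartheta_J$, and labels $y_{0,k}\in\{0,1\}^{\mathcal I_k}$.
>
> 1. For $i\in\mathcal I_k$, set $z_i=\lambda^{-k}\Lambda^{-1/2}x_i$. If some fold violates $\sum_{i\in\mathcal I_k}z_iz_i^\top\preceq I$, return zeros.
> 2. Set $\mathcal B_k=\{v:|z_i^\top v-x_i^\top\theta_c|\le\rho\text{ for all }i\in\mathcal I_k\}$ and $A_{j,0}=\Lambda^{1/2}\vartheta_j$.
> 3. For $j=1,\dots,J$ and $k=1,\dots,K$, form
> $$S_{j,k}=\lambda A_{j,k-1}+\sigma G_{j,k}+T(y_{j-1,k}).$$
> Apply the exchange step for fold $k$ and the set $\mathcal B_k$ to $S_{j,k}$, obtaining $(A_{j,k},y_{j,k})$.
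> 4. Return the vectors $\vartheta_j'=\lambda^{-K-1}\Lambda^{-1/2}(\lambda A_{j,K}+\sigma G_{j,K+1})$ and the labels $y_{J,1},\dots,y_{J,K}$.

CFE runs the array twice. A pilot run with a single row locates all the logits. The main run then matches $\Lambda$ to the Fisher information.

> **Algorithm 2: CFE (labels to Gaussian)**
>
> 1. Assign each observation independently to one of $K$ pilot folds, each with probability $r/K$, or one of $K$ main folds, each with probability $(1-r)/K$.
> 2. Run the array on the pilot folds and their labels, with $\Lambda=\dot\mu(2B)V/K$, $\theta_c=0$, $\rho=2B$, $J=1$ and $\vartheta_1=0$. Call the output vector $\theta_0$.
> 3. Run the array on the main folds and their labels, with $\Lambda=H(\theta_0)/N$, $\theta_c=\theta_0$, $\rho=2r$, $J=\lfloor(1-\varepsilon/2)N\rfloor$ and all $\vartheta_j=0$.
> 4. Return $\hat\theta=J^{-1}\sum_j\vartheta_j'$ and $\hat H=J\lambda^{2K+2}\Lambda$.

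For the opposite conversion, the vectors carry the data and the labels start at zero.

> **Algorithm 3: Reverse CFE (Gaussian to labels)**
>
> **Input:** a Gaussian observation with known precision $\Lambda_+$.
>
> 1. Using (F2), split it into $\theta_0$, with precision $r\Lambda_+$, and a remainder with precision $(1-r)\Lambda_+$.
> 2. Set $\Lambda=H(\theta_0)/N$ and $J=\lfloor(1+\varepsilon/2)N\rfloor$. Split the remainder into $\vartheta_1,\dots,\vartheta_J$, each with precision $\Lambda$. If (F2) does not apply, return zeros.
> 3. Assign each index $i\le n$ independently and uniformly to one of $K$ folds.
> 4. Run the array with $\theta_c=\theta_0$, $\rho=2r$ and all input labels zero. Return its output labels.

## 4 Analysis of CFE

Our upper bounds hold under the condition
$$h\le\frac{c_B\,\varepsilon^{14}}{\log^2(n/\delta)}, \tag{4}$$
where $c_B>0$ depends only on $B$.

**Theorem 4.1 (Labels to Gaussian).** *Under Assumption 2.1 and (4), the output of Algorithm 2 has the following properties.*

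1. *The pair $\big(\hat H,\ \hat H^{1/2}(\hat\theta-\theta^\star)\big)$ is within $\delta$ of $(\hat H,G)$, where $G$ is independent of $\hat H$.*
2. *With probability at least $1-\delta$, we have $(1-\varepsilon)H\preceq\hat H\preceq H$.*

**Theorem 4.2 (Gaussian to labels).** *Under Assumption 2.1 and (4), if $\Lambda_+\succeq(1+\varepsilon)H$, then the output of Algorithm 3 is within $\delta$ of the true label vector $(y_1,\dots,y_n)$.*

For fixed $B$, both guarantees can be achieved in time $\mathrm{poly}(n,1/\delta)$, in the real-arithmetic model with Gaussian sampling. The proofs are in Appendix A.

**Remark 4.3.** If $B$ is fixed and $h\log^2n\to0$, we may take $\delta=1/n$ and $\varepsilon\to0$. Every Gaussian confidence set built from $(\hat\theta,\hat H)$ then has its nominal coverage up to $1/n$. This includes intervals for contrasts, whose width is asymptotically the Cramér–Rao width, as well as simultaneous intervals and the $\chi^2_d$ ellipsoid.

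### 4.1 Consequences and Limits

The two theorems place the logistic experiment between two Gaussian ones.

**Corollary 4.4.** *Assume (4). Let $\Theta$ be a set of parameters satisfying Assumption 2.1, and let $\Lambda_\pm\succ0$ satisfy*
$$\Lambda_-\preceq(1-\varepsilon)H(\theta),\qquad(1+\varepsilon)H(\theta)\preceq\Lambda_+\qquad\text{for all }\theta\in\Theta.$$
*Consider any decision problem on $\Theta$ with loss in $[0,1]$. Let $\mathcal R$ be its minimax risk given the labels, and $\mathcal R(\Lambda)$ its minimax risk given a Gaussian observation with precision $\Lambda$. Then*
$$\mathcal R(\Lambda_+)-\delta\le\mathcal R\le\mathcal R(\Lambda_-)+2\delta .$$
*The same holds for Bayes risks.*

The choices $\Lambda_-=(1-\varepsilon)\dot\mu(B)V$ and $\Lambda_+=(1+\varepsilon)V/4$ are always valid. They correspond to Gaussian linear regression on the same design with constant noise variance.

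**Corollary 4.5 (Change of design).** *Suppose that two designs with the same parameter each satisfy Assumption 2.1 and (4). If their Fisher informations satisfy $(1+\varepsilon)H'\preceq(1-\varepsilon)H$, then labels on the first design can be converted into a vector within $3\delta$ of labels on the second.*

For Bradley–Terry comparisons on a connected multigraph, with one score fixed at zero, $h$ is the largest effective resistance of a compared pair. The matrix $H$ is a grounded weighted Laplacian. Theorem 4.1 then returns the true scores plus a Gaussian free field, and Corollary 4.5 simulates comparisons on a different graph.

**Theorem 4.6 (A logarithm is necessary).** *Let $B=1$. For infinitely many $n$ there is a design with $h\le25/\log n$ and the following property. No randomized estimator is, for every $\theta^\star$ satisfying Assumption 2.1, within $1/4$ of a mixture of laws $\mathcal N(\theta^\star,\Sigma)$ with $\Sigma\preceq n^{1/3}H^{-1}$.*

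The proof is in Appendix D.

### 4.2 Forgetting in the Array and Proofs

Both upper bounds follow from one statement about Algorithm 1. Write $D_k$ for the matrix $D$ of fold $k$. Given a constant $C_0$, call $(\Lambda,\theta_c,\rho,(\mathcal I_k))$ **admissible** if:

- **(a)** $\Lambda\preceq V$, $\rho\ge2r$ and $\max_i|x_i^\top(\theta_c-\theta^\star)|\le\rho/2$;
- **(b)** in every fold, $\|z_i\|\le r\sigma$ and $\sum_{i\in\mathcal I_k}z_iz_i^\top\preceq C_0rI$;
- **(c)** $D_k(v)\succeq(r-C_0r^2)I$ for all $k$ and all $v\in\mathcal B_k$.

Call it **matched** if, in addition, $D_k(v)\preceq(r+C_0r^2)I$ for all $k$ and all $v\in\mathcal B_k$.

**Theorem 4.7 (Forgetting).** *Suppose that Assumption 2.1 and (4) hold, that $c_1$ is small enough given $B$ and $C_0$, and that $c_B$ is small enough given $c_1$. Consider an admissible configuration.*

1. *Let the input labels be the true labels and the input vectors be zero. Suppose that $J=1$, or that the configuration is matched and $J=\lfloor(1-\varepsilon/2)N\rfloor$. Then the output vectors are jointly within $\delta/10$ of independent Gaussian observations with precision $\lambda^{2K+2}\Lambda$.*
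2. *Let the input vectors be independent Gaussian observations with precision $\Lambda$, and let the input labels be zero. Suppose that the configuration is matched and $J=\lfloor(1+\varepsilon/2)N\rfloor$. Then the output labels are jointly within $\delta/10$ of the true labels.*

The reason is that a perturbation moves through the array like a random walk. It steps to the next fold with weight about $1-r$, and to the next row with weight about $r$. While crossing $K$ folds, it descends about $N$ rows. With fewer than $N$ rows, an error in the input vectors leaves through the output labels. With more than $N$ rows, an error in the input labels leaves through the output vectors. The next lemma makes one step of this walk precise, with an error that does not depend on the dimension.

**Lemma 4.8 (One exchange).** *In the setting of Section 2.3, suppose that $\|z_i\|\le\zeta\le\sigma/2$ and that $aI\preceq D(v)\preceq bI$ on $\mathcal B$. Put $\omega=2g^2+6g\zeta/\sigma$. Let $(A,y)$ be the output of the exchange step on input $S$.*

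1. *If $0\le W\le1$, then $\mathbb E\,W(\lambda A+\sigma G,\,y)$ is $(2/\sigma)$-Lipschitz in $\tilde S$ and $(3/\sigma)$-Lipschitz in $S$.*
2. *If $W$ is $L_A$-Lipschitz in its first argument and $L_T$-Lipschitz in its second, then $\mathbb E\,W(\lambda A+\sigma G,\,T(y)+\sigma G')$ is Lipschitz in $S$ with constant*
$$(1-a+4\omega)L_A+(b+5\omega)L_T .$$

Theorem 4.7 is proved in Appendix B, and Lemma 4.8 in Appendix C.

## 5 Conclusion

For bounded logits and leverage $o(1/\log^2n)$, binary labels and Gaussian observations can be converted into one another at the rate set by the Fisher information. The conversions run in polynomial time and apply to every decision problem at once. We have not closed the gap between $1/\log^2n$ and $1/\log n$, and we have not optimized the dependence of (4) on $\varepsilon$ and $B$.

## References

- Balázs, M., Cator, E., and Seppäläinen, T. (2006). Cube root fluctuations for the corner growth model associated to the exclusion process. *Electron. J. Probab.*
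- Bolsinova, M., Maris, G., Hofman, A., van der Maas, H., and Brinkhuis, M. (2022). Urnings: a new method for tracking dynamically changing parameters in paired comparison systems. *J. R. Stat. Soc. C.*
- Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT.*
- Brown, L. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*
- Carter, A. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.*
- Chen, Y. (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.
- Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.*
- Eldan, R., Koehler, F., and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Relat. Fields.*
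- Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Relat. Fields.*
- Han, R., Luo, Y., and Xu, Y. (2026). Bradley-Terry model under general comparison graphs. arXiv:2610.06237.
- Hansen, O. and Torgersen, E. (1974). Comparison of linear normal experiments. *Ann. Statist.*
- Jun, K.-S., Jain, L., Mason, B., and Nassif, H. (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML.*
- Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.*
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields.*
- Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
- Lou, M., Bresler, G., and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
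- Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*
- Sur, P. and Candès, E. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS.*
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
- Ziman, M., Štelmachovič, P., Bužek, V., Hillery, M., Scarani, V., and Gisin, N. (2002). Diluting quantum information: an analysis of information transfer in system-reservoir interactions. *Phys. Rev. A.*

## Appendix A. Proof of the Reductions and Their Corollaries

Constants are chosen in the order $C_0$, $c_1$, $c_B$, and each depends only on $B$. We take $r\le1/10$ and write $\ell=\log(n/\delta)$. Since $h\ge1/n$, a small $c_B$ forces $n$ to be large. Since $K\le2\ell/r^2$, condition (4) gives
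$$h\le c_2\,r^3/K^2,\qquad c_2=4c_Bc_1^{-7}, \tag{5}$$
where $c_2\le1$ is as small as we wish. In particular, $K$, $J$ and $\sigma^{-2}$ are at most $n$. We also have $\lambda^{2K+2}\ge1-2r$ and $\sigma^{-2}\ge K\ge100\ell$.

Call a quantity *negligible* if it is at most $\delta/100$. Any quantity of the form $Cn^3e^{-10\ell}$, with $C$ depending only on $B$, is negligible.

### A.1 Proof of Theorem 4.1

**The folds.** Let the weights $q_i$ be either all equal to $1$ or equal to $\dot\mu(\eta_i)$. Every fold $\mathcal I$ has inclusion probability $\pi\ge r/K$. After normalizing by $\sum_iq_ix_ix_i^\top$, apply (F4) with $R=h/\dot\mu(B)$. This gives
$$(1-r)\pi\sum_{i\le n}q_ix_ix_i^\top\preceq\sum_{i\in\mathcal I}q_ix_ix_i^\top\preceq(1+r)\pi\sum_{i\le n}q_ix_ix_i^\top . \tag{6}$$
By (5), this holds for all folds and both weightings except with probability $8Kd\,e^{-K}$, which is negligible. We condition on folds satisfying (6).

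**The pilot run.** Here $\Lambda=\dot\mu(2B)V/K$ and $\pi=r/K$. Property (a) is immediate. By (5), every $i\le n$ satisfies
$$\lambda^{-2K-2}\,x_i^\top\Lambda^{-1}x_i\le 2Kh/\dot\mu(2B)\le r^3/K=r^2\sigma^2. \tag{7}$$
By (6), each fold has $\sum z_iz_i^\top\preceq(2r/\dot\mu(2B))I$. This proves (b). On $\mathcal B_k$ all logits of the fold lie in $[-2B,2B]$, so (6) also gives $D_k(v)\succeq(1-r)rI$. This proves (c).

Theorem 4.7(1) with $J=1$, together with (7), now shows that
$$\max_{i\le n}|x_i^\top(\theta_0-\theta^\star)|\le r \tag{8}$$
except with probability $\delta/10+2n\,e^{-1/(2\sigma^2)}$. The second term is negligible.

**The main run.** Condition also on a value of $\theta_0$ satisfying (8). The main labels still have their original law. Property (a) holds by (8), and (F1) gives
$$e^{-r}H\preceq H(\theta_0)\preceq e^rH .$$
Hence $\Lambda\succeq e^{-r}\dot\mu(B)V/(rK)$, and (b) follows from (5) and (6).

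For $v\in\mathcal B_k$ and $i\in\mathcal I_k$, we have $|z_i^\top v-\eta_i|\le3r$. By (F1) and (6), the eigenvalues of $D_k(v)$ lie between
$$e^{-4r}(1-r)\pi N\qquad\text{and}\qquad e^{4r}(1+r)(1-2r)^{-1}\pi N .$$
Since $\pi N=(1-r)r$, the configuration is admissible and matched for a suitable $C_0$ depending only on $B$.

By Theorem 4.7(1), $\hat\theta$ is conditionally within $\delta/10$ of $\mathcal N(\theta^\star,\hat H^{-1})$. The matrix $\hat H$ is a function of $\theta_0$, so part 1 follows, with total error below $\delta/2$.

For part 2, we have $1/N\le r$, and therefore
$$(1-\varepsilon/2-r)(1-2r)e^{-r}H\preceq\hat H\preceq(1-\varepsilon/2)e^rH .$$
This gives the claim when $c_1$ is small. ∎

### A.2 Proof of Theorem 4.2

Each $x_i^\top(\theta_0-\theta^\star)$ is a centered Gaussian with variance at most $h/(r\dot\mu(B))\le r^2\sigma^2$. So (8) fails with negligible probability. Under (8),
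$$J\Lambda\preceq(1+\varepsilon/2)e^rH\preceq(1-r)(1+\varepsilon)H\preceq(1-r)\Lambda_+ .$$
The remainder is independent of $\theta_0$, so the split in step 2 is valid conditionally on $\theta_0$. The argument for the main run in A.1, now with $\pi N=r$, shows that the configuration is admissible and matched except with negligible probability. Theorem 4.7(2) completes the proof, again with total error below $\delta/2$. ∎

### A.3 Running Time

There are at most $2n^2$ exchange steps, and later computations use only the pair $(\lambda A+\sigma G,\,y)$ from each. It therefore suffices to generate each such pair within $\delta/(10n^2)$ whenever the configuration is admissible. By Lemma 4.8(1), this requires only inverse-polynomial accuracy in $\tilde S$ and in the draw from $\nu_{\tilde S}$.

We iterate the contraction (3), starting from $\Pi(S)$. Since $\|T(y)\|\le\sqrt n$, the initial error is at most $\sqrt n$, and logarithmically many iterations suffice. Each iteration needs a projection onto a polyhedron and a Monte Carlo estimate of $t$.

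Samples from $\nu$ come from Glauber dynamics, whose spectral gap is at least $3/(4n)$ by (F3). Each iterate is a point of $\mathcal B_k$ plus a vector of norm at most $\sqrt n$. Thus every atom of $\nu$ has mass at least $e^{-\mathrm{poly}(n)}$, and the mixing time is polynomial. ∎

### A.4 Proof of Corollaries 4.4 and 4.5

When $\hat H\succeq\Lambda_-$, add independent $\mathcal N(0,\Lambda_-^{-1}-\hat H^{-1})$ noise to $\hat\theta$. By Theorem 4.1, the result is within $2\delta$ of a Gaussian observation with precision $\Lambda_-$. Composing a decision rule with this map increases its risk by at most $2\delta$ at every parameter. Composing with Algorithm 3 gives the other inequality of Corollary 4.4.

For Corollary 4.5, run Algorithm 2 on the first design. Then run Algorithm 3 on the second design with input $\hat\theta$ and $\Lambda_+=\hat H$. Apply Theorem 4.2 conditionally on $\hat H$, and add the two errors from Theorem 4.1. ∎

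## Appendix B. Proof of Theorem 4.7

We compare the actual array with an ideal one in which both sets of inputs have the correct law.

**The ideal array.** Let $u=\Lambda^{1/2}\theta^\star$. Take independent inputs $A_{j,0}\sim\mathcal N(u,I)$ and true labels $y_{0,k}$. For the moment, replace $\tilde S$ by $S$ in every exchange.

We claim that at each stage the variables not yet consumed are independent, with $A_{j,k}\sim\mathcal N(\lambda^ku,I)$ and with $y_{j,k}$ distributed as the true labels of fold $k$. Suppose this holds before cell $(j,k)$. Then
$$A'=\lambda A_{j,k-1}+\sigma G_{j,k}\sim\mathcal N(\lambda^ku,I),\qquad z_i^\top(\lambda^ku)=\eta_i\quad(i\in\mathcal I_k).$$
By (1), the cell resamples $(A',y_{j-1,k})$ from its conditional law given $S_{j,k}$. This preserves its law and its independence from the other unconsumed variables. The claim follows by induction, so the outputs have exactly the target laws.

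In this array, $m(S_{j,k})=\mathbb E[A'\mid S_{j,k}]$. By Jensen's inequality and (b), $z_i^\top m(S_{j,k})-\eta_i$ is sub-Gaussian with variance proxy $r^2\sigma^2$. By (a), the probability that some $m(S_{j,k})$ lies outside $\mathcal B_k$ is at most $2nJe^{-1/(2\sigma^2)}$. Outside this event, $\tilde S=S$ in every cell. Restoring (3) therefore changes the law of the ideal array by a negligible amount.

**Sensitivity of a test function.** Fix a measurable function $F$ with values in $[0,1]$. In part 1 it depends only on the output vectors, and in part 2 only on the output labels. Process the cells by anti-diagonals, which does not change the law of the array.

For each anti-diagonal, regard the conditional expectation of $F$ as a function of the inputs $S_{j,k}$ on that diagonal and of the array outputs already produced. The dynamics define this function for all values of its arguments. Let $L_{j,k}$ be its Lipschitz constant in $S_{j,k}$, uniformly over the other arguments.

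Fix a cell $(j,k)$ and condition on the outputs of the other cells on its diagonal. Their law does not depend on $S_{j,k}$. The vector $A_{j,k}$ is used only through $\lambda A_{j,k}+\sigma G_{j,k+1}$. Lemma 4.8(1) thus gives
$$L_{j,k}\le3/\sigma\qquad\text{for all }j,k. \tag{9}$$

For $j<J$, the labels $y_{j,k}$ are used only through $T(y_{j,k})+\sigma G_{j+1,k}$, which is a summand of $S_{j+1,k}$. For $k<K$, the vector $\lambda A_{j,k}+\sigma G_{j,k+1}$ is a summand of $S_{j,k+1}$. Apply Lemma 4.8(2) with $g=C_0r$ and $\zeta=r\sigma$, so that $\omega=O(r^2)$. For a matched configuration, we get
$$L_{j,k}\le pL_{j,k+1}+qL_{j+1,k},\qquad p=1-r+C_1r^2,\qquad q=r+C_1r^2, \tag{10}$$
where $C_1$ depends only on $C_0$. The range of (10) is as follows.

- In part 1, it holds for $k<K$, with $L_{J+1,k}=0$, because $F$ ignores the output labels. If $J=1$, the second term vanishes and admissibility is enough.
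- In part 2, it holds for $j<J$, with $L_{j,K+1}=0$, because $F$ ignores the output vectors.

**Solving the recursion.** Let $s=\varepsilon/4$. Take $\beta=e^{s}$ in part 1 and $\beta=e^{-s}$ in part 2, and put $\alpha=p/(1-q/\beta)$. Then
$$p/\alpha+q/\beta=1,\qquad\log\alpha\le r(\beta^{-1}-1)+C_2r^2,$$
where $C_2$ depends only on $C_0$. In part 2 we have $\alpha\ge1$, since $p+q\ge1$. Backward induction, using (9) on the last column in part 1 and on the last row in part 2, gives
$$L_{j,k}\le(3/\sigma)\,\alpha^{K-k}\beta^{J-j}.$$

In part 1 the incorrect inputs enter at $k=1$. Using $e^{\pm s}-1\le\pm s+s^2$,
$$\log(\alpha^{K-1}\beta^J)\le1+N(-s+s^2+C_2r)+(1-\varepsilon/2)Ns=1-N(\varepsilon^2/16-C_2r).$$
In part 2 they enter at $j=1$, and
$$\log(\alpha^K\beta^{J-1})\le N(s+s^2+C_2r)-\big((1+\varepsilon/2)N-2\big)s\le1-N(\varepsilon^2/16-C_2r).$$
When $J=1$, (10) directly gives $L_{1,1}\le(3/\sigma)p^{K-1}\le(3/\sigma)e^{1-N/2}$.

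Take $c_1\le\min\{1/(32C_2),1/320\}$. Since $N\varepsilon^2\ge\ell/c_1$, in all three cases the Lipschitz constant at every cell receiving an incorrect input is at most $9\sqrt n\,e^{-10\ell}$.

**Replacing the inputs.** Change the ideal inputs to zero one at a time. In part 1, the bound $\Lambda\preceq V$ gives $\|u\|\le B\sqrt n$, so
$$\sum_j\mathbb E\|A_{j,0}\|\le J(B+1)\sqrt n .$$
In part 2, we have $\sum_k\|T(y_{0,k})\|\le n$. In both cases $\mathbb EF$ changes by at most $18Bn^2e^{-10\ell}$, which is negligible. Taking the supremum over $F$ proves the theorem. ∎

## Appendix C. Proof of Lemma 4.8

We first prove an approximate integration-by-parts formula for $\nu_S$.

**Lemma C.1.** *Let $\tau=\sigma/2$ and $\varphi(x)=\mathbb E\varphi_0(x+\tau G)$, where $\varphi_0$ is $L$-Lipschitz. For every $S$, under $\nu_S$,*
$$\big\|\operatorname{Cov}(\varphi(T),T)-D(m(S))\,\mathbb E\nabla\varphi(T)\big\|\le\omega L .$$
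*In particular, taking $\varphi$ linear gives $\|\Gamma(S)-D(m(S))\|\le\omega$.*

*Proof.* **Discrete derivatives.** A Gaussian change of measure gives
$$\nabla\varphi(x+\Delta)=\mathbb E\Big[\nabla\varphi_0(x+\tau G)\,e^{\Delta^\top G/\tau-\|\Delta\|^2/(2\tau^2)}\Big].$$
For $\|\Delta\|\le\zeta\le\tau$, the exponential has mean one and variance at most $2\zeta^2/\tau^2$. By Cauchy–Schwarz,
$$\big|z_i^\top(\nabla\varphi(x+\Delta)-\nabla\varphi(x))\big|^2\le\frac{2\zeta^2}{\tau^2}\,\mathbb E\big(z_i^\top\nabla\varphi_0(x+\tau G)\big)^2 .$$
Let $F(y)=\varphi(T(y))$. Then $\partial_iF=\int_0^1z_i^\top\nabla\varphi(T+(s-y_i)z_i)\,ds$. Summing the previous bound over $i$ shows that, for every $y$,
$$\sum_i\big(\partial_iF-z_i^\top\nabla\varphi(T)\big)^2\le2gL^2\zeta^2/\tau^2,\qquad\sum_i(\partial_iF)^2\le6gL^2. \tag{11}$$

**Decomposing the covariance.** Given the other labels, $y_i$ has log-odds
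$$\xi_i=z_i^\top(S-T)+(y_i-\tfrac12)\|z_i\|^2,$$
which does not depend on $y_i$. Fix a unit vector $w$ and put $w_i=z_i^\top w$, so that $\sum_iw_i^2\le g$. With $U=\sum_iw_i\mu(\xi_i)$, we have $w^\top T=\sum_iw_i(y_i-\mu(\xi_i))+U$. Conditioning on the other labels in each summand gives
$$\operatorname{Cov}(F,w^\top T)=\sum_iw_i\,\mathbb E[\dot\mu(\xi_i)\,\partial_iF]+\operatorname{Cov}(F,U). \tag{12}$$

**The interaction term.** For $j\ne i$, raising $y_j$ from $0$ to $1$ changes $\xi_i$ by $-Q_{ij}$. By Taylor's theorem,
$$\Big|\partial_jU+\sum_{i\ne j}Q_{ij}\dot\mu(\xi_i)w_i\Big|\le\sum_iQ_{ij}^2|w_i| .$$
The off-diagonal part of $Q$ has operator norm at most $g$. The symmetric matrix $(Q_{ij}^2)$ has row sums at most $g\zeta^2$, so its norm is also at most $g$. Thus $\sum_j(\partial_jU)^2\le4g^3$. By (2) and (11),
$$|\operatorname{Cov}(F,U)|\le\sqrt{2gL^2\cdot4g^3/3}\le2g^2L .$$

**The main term.** By (2), the $L^2$ norm of $\xi_i-z_i^\top m(S)$ is at most $\zeta\sqrt{g/3}+\zeta^2/2\le2\zeta$. By (F1), Cauchy–Schwarz and (11), replacing $\dot\mu(\xi_i)$ by $\dot\mu(z_i^\top m(S))$ in (12) costs at most
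$$(\zeta/2)\sqrt g\,\sqrt{6g}\,L\le2g\zeta L .$$
Replacing $\partial_iF$ by $z_i^\top\nabla\varphi(T)$ then costs at most $g\zeta L/\tau$, again by (11). The sum that remains equals $w^\top D(m(S))\,\mathbb E\nabla\varphi(T)$. The total error is at most $(2g^2+3g\zeta/\tau)L=\omega L$. ∎

We now prove Lemma 4.8.

**The map from $S$ to $\tilde S$.** Since $t$ is a smooth $1/3$-contraction, $m=\mathrm{id}-t$ is a diffeomorphism of $\mathbb R^d$. Its inverse has the symmetric Jacobian $(I-\Gamma)^{-1}$, of norm at most $3/2$. Put $\gamma=\min\{1,1-a+\omega\}$. By Lemma C.1, this Jacobian is at least $\gamma^{-1}I$ at every point of $\mathcal B$.

Let $v=m(\tilde S)$. Equation (3) says that $v=\Pi(v+S-\tilde S)$. Hence $v\in\mathcal B$, and $(S-\tilde S)^\top(v'-v)\le0$ for all $v'\in\mathcal B$. For two inputs $S_1,S_2$, this gives
$$(S_1-S_2)^\top(v_1-v_2)\ge(\tilde S_1-\tilde S_2)^\top(v_1-v_2)\ge\gamma^{-1}\|v_1-v_2\|^2 .$$
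The last step integrates the Jacobian of $m^{-1}$ along the segment from $v_2$ to $v_1$, which lies in $\mathcal B$. So $S\mapsto v$ is $\gamma$-Lipschitz, and $S\mapsto\tilde S$ is $3/2$-Lipschitz.

**A derivative formula.** For any $f(A,y)$ that is smooth in $A$, differentiating the weights of $\nu_{\tilde S}$ gives
$$\nabla_{\tilde S}\,\mathbb E_{\nu_{\tilde S}}f(\tilde S-T(y),y)=\mathbb E\nabla_Af+\operatorname{Cov}(f,T). \tag{13}$$

**Part 1.** Take $f(A,y)=\mathbb E\,W(\lambda A+\sigma G,y)$. Gaussian integration by parts gives $\|\nabla_Af\|\le1/\sigma$, and (2) gives $\|\operatorname{Cov}(f,T)\|\le\sqrt g\le1/\sigma$. So (13) has norm at most $2/\sigma$. Composing with $S\mapsto\tilde S$ gives the constant $3/\sigma$.

**Part 2.** Take $f(A,T)=\mathbb E\,W(\lambda A+\sigma G,T+\sigma G')$, and for fixed $\tilde S$ let $\varphi(x)=f(\tilde S-x,x)$. Since $\tau^2(1+\lambda^2)\le\sigma^2$, the pair $(\sigma G,\sigma G')$ has the law of $(-\lambda\tau G'',\tau G'')$ plus an independent Gaussian pair. Therefore $\varphi$ has the form required by Lemma C.1, with $L=L_A+L_T$. Also $\nabla\varphi=\nabla_Tf-\nabla_Af$.

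Using both conclusions of Lemma C.1, the gradient (13) equals
$$(I-\Gamma)\,\mathbb E\nabla_Af+\Gamma\,\mathbb E\nabla_Tf+E,\qquad\|E\|\le2\omega(L_A+L_T).$$
The gradient with respect to $v=m(\tilde S)$ is obtained by multiplying by $(I-\Gamma)^{-1}$. For $v\in\mathcal B$,
$$\|(I-\Gamma)^{-1}\Gamma\|\le\|\Gamma\|+\tfrac32\|\Gamma\|^2\le b+2\omega .$$
So on the convex set $\mathcal B$, the expectation is Lipschitz in $v$ with constant $(1+3\omega)L_A+(b+5\omega)L_T$. Multiplying by $\gamma$ proves the lemma. ∎

## Appendix D. Proof of Theorem 4.6

We use two priors with matching moments, in the manner of Lepski et al. (1999).

**The design.** Let $M\ge2$ be even and let $d=20^{4(M+2)}$. Observe each coordinate vector $M$ times. Then $n=dM$ and $h=1/M\le25/\log n$. For $\theta^\star\in[-1,1]^d$ we have $H^{-1}\preceq3I$, so $n^{1/3}H^{-1}\preceq\sqrt d\,I$.

**The priors.** Put $\Delta=1/(3(M+1))$ and $p_l=1/3+l\Delta$ for $0\le l\le M+1$. Let $\pi_0$ and $\pi_1$ give mass $2^{-M}\binom{M+1}{l}$ to $p_l$, for even and odd $l$ respectively. By the mean value theorem for finite differences, every smooth $\psi$ satisfies
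$$\mathbb E_{\pi_1}\psi-\mathbb E_{\pi_0}\psi=2^{-M}\Delta^{M+1}\psi^{(M+1)}(\bar p)$$
for some $\bar p\in[1/3,2/3]$.

Under prior $b\in\{0,1\}$, the coordinates of $\theta^\star$ are independent copies of $\mu^{-1}(p)$ with $p\sim\pi_b$. They lie in $[-1,1]$. The first $M$ moments of $\pi_0$ and $\pi_1$ agree, so the labels have the same law under both priors.

For $\psi=\mu^{-1}$ we have
$$\psi^{(M+1)}(p)=M!\,\big(p^{-M-1}+(1-p)^{-M-1}\big)\ge M!\,2^{M+2}.$$
The prior means of a coordinate therefore differ by at least $4M!\,\Delta^{M+1}\ge20^{-(M+1)}$.

**The test.** Draw a vector from any of the Gaussian mixtures in the statement, and average its coordinates. Under either prior, this average has the prior mean as its expectation, and its variance is at most $1/d+1/\sqrt d\le2/\sqrt d$. By Chebyshev's inequality, choosing the nearer prior mean errs with probability at most $8\cdot20^{2(M+1)}/\sqrt d=1/50$.

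An estimator within $1/4$ of such a mixture for every $\theta^\star$ would thus identify the prior with error below $1/2$ under both priors. This is impossible, because the labels have the same law under both. ∎
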